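# Minimax Inference for Covariate-Adjusted Functional Data: The Case of Moving Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hourly electricity prices are observed along daily trajectories of covariates such as demand and temperature. For local smoothers, the dependence within a day produces a second variance term that finer sampling cannot reduce. We determine how much of this term is unavoidable. For smooth random trajectories in any dimension, we find the pointwise minimax rate of estimation and two-sample testing, including logarithmic factors, from sparse to dense sampling. The rate is governed by the Lie brackets of the directions in which the covariates move. As soon as there are two such directions, local smoothing of dense data loses a power of the sample size. Under Hörmander's bracket condition, and with smooth enough daily errors, the parametric rate is attainable in any dimension. One linear estimator attains these rates without knowledge of the geometry or the design distribution, and it yields a test that is valid in finite samples.

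*Keywords:* functional data analysis, minimax rate, phase transition, time-varying covariates, Hörmander's condition, two-sample test.

## 1. Introduction

Germany closed a large part of its nuclear capacity within days of the Fukushima accident of March 2011. Liebl (2019a) measures the effect on electricity prices by treating the prices of one day as noisy values of a random price function. Writing $U_{ij}\in\mathbb R^d$ for the vector of all covariates, his model is
$$Y_{ij}=\mu(U_{ij})+X_i^c(U_{ij})+\epsilon_{ij},\qquad j=1,\dots,m,\quad i=1,\dots,n. \tag{1.1}$$
Here $\mu$ is the mean price function, $X_i^c$ is the centered random function of day $i$, and $\epsilon_{ij}$ is noise. The aim is to compare the means after and before the event at a given market state $u_0$:
$$H_0:\ \mu_A(u_0)\le\mu_B(u_0)\qquad\text{vs}\qquad H_1:\ \mu_A(u_0)>\mu_B(u_0).$$

Liebl uses two covariates, hourly demand and daily mean temperature. His Local Linear Kernel (LLK) estimator with bandwidth $h$ has two variance terms, of orders $(nmh^2)^{-1}$ and $(nh)^{-1}$. The second is caused by $X_i^c$ and does not vanish as $m$ grows. It limits the accuracy to $n^{-2/5}$, and each further covariate makes matters worse. We ask whether this term belongs to the statistical problem or only to the estimator.

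The answer depends on how the covariates move. Hourly covariates are samples $U_{ij}=U_i(t_j)$, $t_j=j/m$, of a daily trajectory, which we describe by
$$\dot U_i(t)=F_0(U_i(t))+\sum_{k=1}^p a_{ik}(t)\,F_k(U_i(t)),\qquad 0\le t\le1. \tag{1.2}$$
The $F_k$ are vector fields, and the initial state and the inputs $a_i(t)\in\mathbb R^p$ are random. This covers covariates that are constant within a day and covariates that move freely. It also covers covariates that are tied together, such as demand, its rate of change and its running total.

Differences of prices within a day cancel most of $X_i^c$. They allow us to compare $\mu(u_0)$ cheaply with values of $\mu$ further along any trajectory that passes near $u_0$. There we can change to another day and continue, until we reach a region visited by many days. Parallel trajectories offer no gain from this, whereas crossing trajectories do. In general, the growth of the reachable region is determined by the Lie brackets of the $F_k$.

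Our main result shows that the minimax mean squared error is of order
$$\inf_{0<h\le 1/2}\left\{h^{2\beta}+\frac1{nmh^d}+\frac1n\int_h^1\frac{r^{2s}\,dr}{\prod_{\ell=1}^d\max(h,r^{\omega_\ell})}\right\}. \tag{1.3}$$
Here $\beta$ is the smoothness of $\mu$, and $s$ is that of the daily error. The weight $\omega_\ell\in\{1,2,\dots,\infty\}$ is the length of the bracket needed to move in the $\ell$th direction, and $r^\infty=0$. One moving and one daily covariate give the orders of Liebl's two terms. Two moving covariates give a last term of order $1/n$ whenever $s>1/2$.

Covariate-adjusted functional data were studied by Cardot (2007), Jiang and Wang (2010) and Liebl (2019a,b), of which the last two are closest to our work. The transition from sparse to dense sampling is treated by Cai and Yuan (2011), Zhang and Wang (2016), Berger, Hermann and Holzmann (2023), and Dette and Hu (2026). In those four papers a densely sampled function is seen on its whole domain, while here a day reveals only a curve in $\mathbb R^d$. For clusters of bounded size, accounting for the correlation within clusters affects constants but not rates (Lin and Carroll, 2000; Wang, 2003). Parametric rates are also known for irregular continuous-time paths (Castellana and Leadbetter, 1986), but our paths are smooth. The benefit of crossings is familiar from sky mapping (Tegmark, 1997) and from fixed-effect regression on networks (Jochmans and Weidner, 2019). Our chaining over scales is in the spirit of the subelliptic Poincaré inequality of Jerison (1986). To our knowledge, the rate (1.3) and its dependence on brackets are new.

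Section 2 presents the estimator, the minimax theorem and the test. Section 3 compares them with local smoothing for several market designs, and Section 4 contains a discussion. Assumptions and proofs are in the appendix.

## 2. Nonparametric two-sample inference

Let $\mathcal D_k(u)$ be the span at $u$ of all iterated Lie brackets of $F_0,\dots,F_p$ of length at most $k$. The fields themselves have length one. We assume that the dimensions $d_k=\dim\mathcal D_k(u)$ are constant near $u_0$, and put
$$\omega_\ell=\inf\{k:d_k\ge\ell\},\qquad q=\#\{\ell\le d:\omega_\ell=\infty\},\qquad Q_k=\sum_{\omega_\ell\le k}\omega_\ell,\qquad Q=\max_kQ_k.$$
Thus $q$ counts the quantities that are locally constant along all trajectories. Hörmander's condition is $q=0$.

Let $0<s<\beta$ and $N=\lceil\beta\rceil$. The Hölder norm $\|g\|_\beta$ bounds the derivatives of $g$ up to order $N-1$ and the $(\beta-N+1)$-Hölder constants of those of order $N-1$. We assume $\|\mu\|_\beta\le L$.

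Call $v\in\mathbb R^m$ a *difference filter of span $\tau$* if $\{t_j:v_j\neq0\}$ lies in an interval of length $\tau$ and $\sum_jv_jt_j^k=0$ for $0\le k<N$. Our smoothness assumption on the daily error is that, given the trajectories,
$$\operatorname{sd}\Big(\sum_jv_jX_i^c(U_{ij})\Big)\le\begin{cases}\sigma\|v\|_1&\text{for every }v,\\ \sigma\tau^s\|v\|_1&\text{for every difference filter of span }\tau.\end{cases} \tag{2.1}$$
By Taylor's formula, this holds if $X_i^c$ is Hölder smooth of order $s$ in mean square. Define
$$\|v\|_*=\inf\Big\{\|v_0\|_1+\sum_{l\ge1}\tau_l^s\|v_l\|_1\Big\},$$
where the infimum is over finite decompositions $v=v_0+\sum_{l\ge1}v_l$ in which $v_l$, $l\ge1$, is a difference filter of span $\tau_l$.

Consider a linear estimator $\sum_{ij}w_{ij}Y_{ij}$, and write $w_i=(w_{i1},\dots,w_{im})$. Its conditional bias is at most
$$\bar B(w)=\sup_{\|g\|_\beta\le L}\Big|\sum_{ij}w_{ij}\,g(U_{ij})-g(u_0)\Big|.$$
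Its conditional variance is at most $V(w)=V^{\rm I}(w)+V^{\rm II}(w)$, where
$$V^{\rm I}(w)=\sigma^2\sum_{ij}w_{ij}^2,\qquad V^{\rm II}(w)=\Lambda\sigma^2\sum_i\|w_i\|_*^2.$$
The constant $\Lambda\ge1$ accounts for dependence between days. Our estimator is
$$\hat\mu(u_0)=\sum_{ij}\hat w_{ij}Y_{ij},\qquad \hat w=\operatorname*{arg\,min}_w\big\{\bar B(w)^2+V(w)\big\}. \tag{2.2}$$
This is the minimax linear principle of Donoho (1994) and Armstrong and Kolesár (2018). The criterion is strictly convex, and it involves the design only through the observed points $U_{ij}$.

Define the *effective dimension* and the rate by
$$\delta=\sup_{k\ge1}\Big\{d-d_k+\frac{Q_k-2s-1}{k}\Big\},\qquad R=(nm)^{-\frac\beta{2\beta+d}}+\Big(\frac{(\log n)^\lambda}{n}\Big)^{\frac\beta{2\beta+\delta}},$$
where $\lambda=1$ if $2s+1\in\{Q_1,Q_2,\dots\}$ and $\lambda=0$ otherwise. By (A.1) below, $R^2$ has the order (1.3).

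**Theorem 2.1 (Minimax rate).** *Suppose that Assumptions A1–A4 of the appendix hold. Fix the design, and let $\mathcal P$ be the class of all mean functions and error distributions that these assumptions allow. There are constants $0<c<C<\infty$ such that, for all $n\ge3$ and $m\ge1/|I|$, with $I$ the time interval in A2,*
$$cR^2\le\inf_{\tilde\mu}\sup_{\mathcal P}\mathbb E\big(\tilde\mu-\mu(u_0)\big)^2\le\sup_{\mathcal P}\mathbb E\big(\hat\mu(u_0)-\mu(u_0)\big)^2\le CR^2.$$
*The infimum is over all estimators, including those that know the vector fields and the design distribution.*

We always have $q\le\delta\le d-1$. The upper value occurs exactly when $d_1=1$, that is, when the trajectories are locally parallel. The lower value occurs exactly when $2s+1\ge Q$. In that case only the daily constants enter the second exponent. In particular, the rate $n^{-1/2}$ is attainable if and only if
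$$q=0,\qquad 2s+1>Q,\qquad m\gtrsim n^{d/(2\beta)}.$$
Between these extremes, $\delta$ is piecewise linear in $s$. It has a kink, and the rate has a logarithm, at each value $s=(Q_k-1)/2>0$. Up to that logarithm, sparse and dense sampling are separated by $m\asymp n^{(d-\delta)/(2\beta+\delta)}$.

Now take two independent samples $A$ and $B$. Their sizes, designs and vector fields may differ. Subscripts indicate the sample, and $\bar B$ and $V$ are evaluated at the weights (2.2).

**Corollary 2.1 (Two-sample test).** *Let both samples satisfy the conditions of Theorem 2.1, and let $0<\alpha<1/2$. Reject $H_0$ if*
$$\hat\mu_A(u_0)-\hat\mu_B(u_0)>\bar B_A+\bar B_B+c_\alpha\sqrt{V_A+V_B},\qquad c_\alpha=\sqrt{(1-\alpha)/\alpha}.$$
*This test has level $\alpha$ for all sample sizes, conditionally on the trajectories. For jointly Gaussian errors, $c_\alpha$ may be replaced by the standard normal $(1-\alpha)$-quantile. Moreover, for each $\varepsilon>0$ there are $c,C>0$ such that:*

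*(i) the power is at least $1-\varepsilon$ whenever $\mu_A(u_0)-\mu_B(u_0)\ge C(R_A+R_B)$;*

*(ii) every level-$\alpha$ test has power at most $\alpha+\varepsilon$ at some alternative with $\mu_A(u_0)-\mu_B(u_0)\ge c(R_A+R_B)$.*

Liebl (2019a) and Grossi, Heim and Waterson (2017) disagree on whether the price effect is larger at high or at low demand. That question concerns contrasts $\mu(u_0)-\mu(u_1)$, which omitted daily factors such as fuel prices can distort. Under Hörmander's condition, additive factors of this kind can be removed at no cost in the rate.

**Theorem 2.2 (Daily confounders).** *Suppose that A1–A4 hold with $q=0$ at every point of a connected open set, and let $u_0\ne u_1$ lie in this set. Add to (1.1) unobserved daily terms $\eta_i$ that may depend arbitrarily on all other variables. If $n\ge3$ and $m^{-\beta}\log n\le R$, the minimax mean squared error for $\mu(u_0)-\mu(u_1)$ is of order $R^2$. It is attained by (2.2) with the constraints $\sum_jw_{ij}=0$ for all $i$, and with $g(u_0)-g(u_1)$ in place of $g(u_0)$ in $\bar B$.*

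Corollary 2.1 carries over to such contrasts with the same proof. For nonparametric fixed-effect models with bounded $m$, see Henderson, Carroll and Li (2008).

**Remark.** Using any other positive values of $L$, $\sigma$ and $\Lambda$ in (2.2) changes only the constants in the theorems. The level of the test does require valid upper bounds for them.

## 3. Application

### 3.1. Local benchmark estimators

Only about $nh^{d-1}$ days come within distance $h$ of $u_0$, whatever the geometry. This limits every local method.

**Proposition 3.1.** *Under A1–A4, let $0<h\le1$. Any estimator that uses only the responses with $|U_{ij}-u_0|\le h$ has maximal mean squared error at least $c\min\{1,(nh^{d-1})^{-1}\}$.*

A local smoother whose worst-case bias is of order $h^\beta$ therefore cannot improve on $n^{-\beta/(2\beta+d-1)}$. For $\beta=2$, this applies to the LLK estimator with a compactly supported kernel. If $d_1\ge2$, this bound is slower than the dense minimax rate by a power of $n$.

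### 3.2. Moving covariates

The table lists five designs with $\beta=2$. Covariates after a semicolon are constant within a day. The last two columns show rates for dense sampling and $s=1$.

| Covariates | Weights $\omega$ | $\delta$ | Minimax | Local bound |
|---|---|---|---|---|
| Demand; temperature | $(1,\infty)$ | $1$ | $n^{-2/5}$ | $n^{-2/5}$ |
| Demand, temperature | $(1,1)$ | $\max(1-2s,0)$ | $n^{-1/2}$ | $n^{-2/5}$ |
| Demand, temperature; gas price | $(1,1,\infty)$ | $\max(2-2s,1)$ | $n^{-2/5}$ | $n^{-1/3}$ |
| Ramp, demand, running total | $(1,1,2)$ | $\max(2-2s,\tfrac32-s,0)$ | $n^{-4/9}$ | $n^{-1/3}$ |
| Demand, temperature, wind | $(1,1,1)$ | $\max(2-2s,0)$ | $(\log n/n)^{1/2}$ | $n^{-1/3}$ |

The first row is the trajectory version of Liebl's design. His second variance term is unavoidable there, and we recover his threshold $m\asymp n^{1/5}$. In the second row that term falls to order $1/n$.

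In the fourth row, $F_0=u^{(1)}\partial_2+u^{(2)}\partial_3$ and $F_1=\partial_1$, and we take a point with $u^{(2)}\ne0$. The third and fourth rows have the same dimension and the same number of directions of motion. Their rates differ only because of the bracket $[F_1,F_0]=\partial_2$.

## 4. Discussion

The cost of dependence within a day is set by the geometry of the covariate trajectories. Covariates that are constant within a day always contribute fully to the effective dimension. Moving covariates contribute less, and nothing at all once the daily error is smooth enough. This gain is available only to estimators that use prices far from the point of interest.

Our results concern rates, and the constants may be large. We have not evaluated the method on data. Nondifferentiable trajectories, points at which the dimensions $d_k$ jump, and adaptation to unknown $\beta$ and $s$ are not covered. Theorem 2.2 also leaves out the sparsest designs.

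## Appendix: Assumptions and proofs

**A1 (Geometry).** The fields $F_0,\dots,F_p$ are infinitely differentiable. All dimensions $d_k$ are constant on a neighborhood of $u_0$, and $d_1\ge1$.

**A2 (Random Design).** In (1.2), $a_i(t)=\zeta_i+b_i(t)$ for a random vector $\zeta_i$ and a random function $b_i$. The law of $(U_i,\zeta_i,b_i)$ does not depend on $n$ or $m$. The quantities $\sup_t|U_i(t)|$, $|\zeta_i|$ and $\|b_i\|_{C^N}$ are bounded by a constant. Furthermore:

(i) $U_i(t)$ has a density that is bounded uniformly in $t$.

(ii) There are a compact interval $I\subset(0,1)$ of positive length, a neighborhood $\mathcal N$ of $u_0$, an open ball $\mathcal A\subset\mathbb R^p$ and a set $\mathcal B$ with $\mathbb P(b_i\in\mathcal B)>0$, such that the conditional density $f_t(u,a\mid b)$ of $(U_i(t),a_i(t))$ given $b_i=b$ exists and is bounded away from zero for $(t,u,a,b)\in I\times\mathcal N\times\mathcal A\times\mathcal B$.

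**A3 (Smoothness & Moments).** We have $0<s<\beta$, $\|\mu\|_\beta\le L$, and (2.1). The design, the centered functions $(X_i^c)$ and the errors $(\epsilon_{ij})$ are mutually independent. The $\epsilon_{ij}$ are iid and centered, with variance at most $\sigma^2$.

**A4 (Dependency).** Each of the sequences $(U_i,\zeta_i,b_i)_i$ and $(X_i^c)_i$ is stationary, and its maximal correlations $\varrho(l)$ at lag $l$ satisfy $1+2\sum_{l\ge1}\varrho(l)\le\Lambda$.

**Remark.** The dimensions $d_k$ are locally constant on an open dense set. The daily shape $b_i$ needs no parametric form. Conditions A2(i)–(ii) hold, for instance, if $(U_i(0),\zeta_i)$ is independent of $b_i$ with a continuous density, and some trajectory with positive density and with shape in the support of $b_i$ meets $u_0$ at a time in $(0,1)$. We use A4 only to bound the variance of a sum over days by $\Lambda$ times the sum of the variances.

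### A. Proofs

The constants $c,C$ do not depend on $n$, $m$, $h$ or the scales $r$. For $h\le r\le1$ put
$$e_\ell(r)=\max(h,r^{\omega_\ell}),\qquad \operatorname{vol}(r)=\prod_{\ell=1}^de_\ell(r),\qquad \Psi(h)=\int_h^1\frac{r^{2s}}{\operatorname{vol}(r)}\,dr.$$
The substitution $r=h^x$ gives $\Psi(h)=\log(1/h)\int_0^1h^{-\gamma(x)}dx$, where
$$\gamma(x)=q+\sum_{\omega_\ell<\infty}\min(1,x\omega_\ell)-(2s+1)x.$$
The function $\gamma$ is concave, has slope $Q_k-2s-1$ on $(\frac1{k+1},\frac1k)$, and has maximum $\delta$. Hence
$$\Psi(h)\asymp h^{-\delta}\log^\lambda(1/h),\qquad h\le1/2. \tag{A.1}$$
The function $r^{2s+1}/\operatorname{vol}(r)$ changes by a bounded factor when $r$ is doubled. Its sum over a geometric sequence in $[h,1]$ with fixed ratio is therefore at most $C\Psi(h)$. The sum is at least $c\Psi(h)$ if the sequence runs from order $h$ to order one.

The upper bounds rest on the following lemma. Its weights may use the design distribution, because they serve only as competitors in (2.2). A similar comparison is used by Hirshberg and Wager (2021).

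**Lemma A.1 (Bias and variance).** *Under the conditions of Theorem 2.1, there are weights $w$, depending only on the design and its distribution, with $\mathbb E[\bar B(w)^2+V(w)]\le CR^2$.*

**Proof of Lemma A.1.** Put $h=R^{1/\beta}$, and let $r_*$ be a small constant. If $h>r_*$, take $w=0$. Otherwise (A.1) gives
$$v:=\frac1{nmh^d}+\frac{\Psi(h)}n\le Ch^{2\beta}.$$

*Step 1: A reproducing formula.* Since $d_1\ge1$, we can shrink $\mathcal N$ and $\mathcal A$ so that $|F_0(u)+\sum_ka_kF_k(u)|\ge2c_0>0$ on $\mathcal N\times\mathcal A$. The set $J=\{j:t_j\in I\}$ has at least $cm$ elements.

Let $\Gamma_t(u;a,j,b)$ be the position at time $t_j+t$ of the trajectory with shape $b$ that has position $u$ and input $a$ at time $t_j$. A *step law* draws four independent variables:

- $j$, uniformly from $J$;
- $b$, from the law of $b_i$ given $b_i\in\mathcal B$;
- $a$, from a smooth density $\chi$ with compact support in $\mathcal A$;
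- $\tau$, from a smooth density with compact support in $(0,1)$.

Given $M$ step laws, with expectations $\mathbb E_\kappa$ and input densities $\chi_\kappa$, define
$$T_{r,\kappa}\,g(u)=\sum_{\iota=1}^N(-1)^{\iota-1}\binom N\iota\,\mathbb E_\kappa\, g\big(\Gamma_{\iota\tau r}(u;a,j,b)\big),\qquad S_r=T_{r,1}\cdots T_{r,M}.$$
Then $T_{r,\kappa}1=1$, and $g-T_{r,\kappa}g$ is an average of $N$th differences of $g$ along trajectories.

For a constant $\Theta\ge2$, put $r_k=\Theta^{k-1}h$ and $P_k=S_{r_1}\cdots S_{r_k}$, with $P_0$ the identity. Let $k_*\ge0$ be the number of $k\ge1$ with $r_k\le\min(r_*,mh^2)$. Let $K_h=h^{-d}K((\cdot-u_0)/h)$, where $K$ is bounded, is supported in the unit ball, has integral one, and has vanishing moments of orders $1,\dots,N-1$. Define signed measures by
$$\nu_{k\kappa}(g)=\int K_h\cdot P_{k-1}T_{r_k,1}\cdots T_{r_k,\kappa-1}\,g.$$
Telescoping gives
$$\int K_h\,g=\sum_{k=1}^{k_*}\sum_{\kappa=1}^M\nu_{k\kappa}(g-T_{r_k,\kappa}\,g)+\nu_{k_*+1,1}(g). \tag{A.2}$$

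Let $\mathcal C(u,r)$ be the set reachable from $u$ in time at most $r$ along $\dot u=\sum_{k=0}^p\theta_k(t)F_k(u)$ with all $|\theta_k|\le1$. Note that $u'\in\mathcal C(u,r)$ if and only if $u\in\mathcal C(u',r)$. Put $\mathcal E(r)=\bigcup_{|u-u_0|\le h}\mathcal C(u,r)$. We use the following lemma, which is proved afterwards.

**Lemma A.2.** *One can choose $M$, the densities of $a$ and $\tau$, and $\Theta$ so that the following hold whenever $r_*$ is small enough and $r_k\le\Theta r_*$.*

*(i) The measure $\nu_{k\kappa}$ has total variation at most $C$.*

*(ii) It has a density, also written $\nu_{k\kappa}$, with $|\nu_{k\kappa}|\le C/\operatorname{vol}(r_k)$.*

*(iii) It is carried by $\mathcal E(Cr_k)$. In a fixed smooth chart, every set of this form lies in a box with sides $O(e_\ell(r_k))$.*

*Step 2: The weights.* Let $\mathcal I_t\in\mathbb R^m$ hold the coefficients of Lagrange interpolation at time $t$ from the $N$ consecutive grid points beginning at $\lfloor mt\rfloor/m$. For $k\le k_*$ and $j\in J$, let $\Delta_j^{k\kappa}$ be the average of
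$$\sum_{\iota=0}^N(-1)^\iota\binom N\iota\,\mathcal I_{t_j+\iota\tau r_k}$$
over $\tau$ under the $\kappa$th step law. If $k_*\ge1$, then $1/m\le h\le r_k$. Thus the $\Delta_j^{k\kappa}$, $j\in J$, are translates of one difference filter with span at most $2Nr_k$ and $\ell^1$-norm at most $C$.

For $j\in J$ put
$$c_{ij}^{k\kappa}=\frac{\nu_{k\kappa}(U_{ij})\,\chi_\kappa(a_i(t_j))\,1\{b_i\in\mathcal B\}}{n|J|\,f_{t_j}(U_{ij},a_i(t_j)\mid b_i)\,\mathbb P(b_i\in\mathcal B)},$$
and put $c_{ij}^{k\kappa}=0$ otherwise. Define $w=\sum_{k=1}^{k_*+1}w^k$ by
$$w_i^k=\sum_{\kappa}\sum_{j\in J}c_{ij}^{k\kappa}\Delta_j^{k\kappa}\quad(k\le k_*),\qquad w_{ij}^{k_*+1}=c_{ij}^{k_*+1,1}.$$
Let $G_{ik}=n\sum_{\kappa,j}|c_{ij}^{k\kappa}|$, with only $\kappa=1$ at the top level $k_*+1$. By Lemma A.2,
$$\mathbb EG_{ik}\le C,\qquad n\|w_i^k\|_1\le CG_{ik},\qquad |c_{ij}^{k\kappa}|+|w_{ij}^k|\le\frac C{nm\operatorname{vol}(r_k)}. \tag{A.3}$$

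Let $\|g\|_\beta\le L$. If the interpolation of $g\circ U_i$ were exact, $\mathbb E\sum_{ij}w_{ij}g(U_{ij})$ would equal the right side of (A.2). The interpolation error is at most $Cm^{-\beta}$ per level. If $k_*\ge1$, then $k_*\le1+\log_2(mh)$, so $k_*m^{-\beta}\le Ch^\beta$. Therefore
$$\Big|\mathbb E\sum_{ij}w_{ij}g(U_{ij})-g(u_0)\Big|\le Ch^\beta. \tag{A.4}$$

*Step 3: The variance terms.* The trajectories have bounded acceleration. For small $r_*$, both $c_{ij}^{k\kappa}$ and $w_{ij}^k$ therefore vanish unless $U_{ij}\in\mathcal E(Cr_k)$ and $|\dot U_i(t_j)|\ge c_0$. For every set $E$,
$$\#\{j:U_{ij}\in E,\ |\dot U_i(t_j)|\ge c_0\}\le C(1+m\operatorname{diam}E). \tag{A.5}$$
Indeed, split $[0,1]$ into a fixed number of short intervals. Two such times $t,t'$ in the same interval satisfy $|U_i(t)-U_i(t')|\ge c_0|t-t'|/2$.

It follows that $G_{ik}\le Cg_k$, where $g_k=(r_k+1/m)/\operatorname{vol}(r_k)$. We claim that
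$$\sum_{k\le k_*}r_k^{2s}g_k+g_{k_*+1}\le Cnv. \tag{A.6}$$
The sum is at most $C\Psi(h)$. Since $\operatorname{vol}(r)\ge h^d$, it remains to bound $r/\operatorname{vol}(r)$ at $r=r_{k_*+1}$. If $r>r_*$, this is at most $C\Psi(h)$. If $d_1=1$, it equals $h^{1-d}\asymp\Psi(h)$. In the remaining case $r>mh^2$ and $d_1\ge2$, so it is at most $h^{2-d}/r\le(mh^d)^{-1}$. This proves (A.6).

By the definition of $\|\cdot\|_*$,
$$n\|w_i\|_*\le C\sum_{k\le k_*}r_k^sG_{ik}+G_{i,k_*+1}.$$
For $k'\le k$ we have $\mathbb EG_{ik'}G_{ik}\le Cg_k$. Also $\sum_{k'\le k}r_{k'}^s\le Cr_k^s$. Hence (A.6) yields $\mathbb EV^{\rm II}(w)\le Cv$.

By (A.3), Minkowski's inequality and $\operatorname{vol}(r_k)\ge h^{d-1}r_k$,
$$\big(\mathbb EV^{\rm I}(w)\big)^{1/2}\le C\sum_k\big(nm\operatorname{vol}(r_k)\big)^{-1/2}\le C(nmh^d)^{-1/2}.$$

*Step 4: The worst-case bias.* Let $\Xi_k(g)$ be $\sum_{ij}w_{ij}^kg(U_{ij})$ minus its expectation. Take a compactly supported wavelet basis of regularity greater than $N$, normalized in the supremum norm. Index its scales by $\rho=1,\frac12,\dots$, and include the scaling functions at $\rho=1$. If $\|g\|_\beta\le L$, the expansion of $g$ converges uniformly and its coefficients at scale $\rho$ are at most $C\rho^\beta$ (Meyer, 1992, Ch. 6). Put
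$$Z_k(\rho)=\Big\|\sum_{\psi\text{ at scale }\rho}|\Xi_k(\psi)|\Big\|_{L^2(\mathbb P)}.$$
In view of (A.4), it suffices to prove $\sum_k\sum_\rho\rho^\beta Z_k(\rho)\le Ch^\beta$.

Let $H_\psi=n\sum_j|w_{ij}^k|\,1\{U_{ij}\in\operatorname{supp}\psi\}$. By (A.3) and (A.5), at scale $\rho$,
$$H_\psi\le C\frac{\rho+1/m}{\operatorname{vol}(r_k)},\qquad \sum_\psi\mathbb EH_\psi\le C.$$
By Lemma A.2(iii), at most $C\prod_\ell\max(1,e_\ell(r_k)/\rho)$ wavelets contribute. By A4, $\mathbb E\,\Xi_k(\psi)^2\le C\,\mathbb EH_\psi^2/n$. The Cauchy–Schwarz inequality now gives
$$Z_k(\rho)^2\le C\,\frac{\rho+1/m}{n\prod_\ell\min(\rho,e_\ell(r_k))}. \tag{A.7}$$

(a) Let $h\le\rho\le r_k$. The product in (A.7) is at least $\operatorname{vol}(\rho)$, so $Z_k(\rho)\le C\rho^{-s}\sqrt v$. These scales contribute at most $C\sqrt v\sum_kr_k^{\beta-s}\le C\sqrt v$.

(b) Let $\rho<h$. We have
$$\frac{g_k}n\le\frac{h+1/m}{nh^d}\le Ch^{-2s}v\le Ch^{2(\beta-s)}.$$
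Hence (A.7) gives $Z_k(\rho)\le C(h/\rho)^{d/2}h^{\beta-s}$. The supports at one scale have bounded overlap, so also
$$Z_k(\rho)\le C\Big\|\frac1n\sum_iG_{ik}\Big\|_{L^2(\mathbb P)}\le C(1+g_k/n)^{1/2}\le C.$$
Take the geometric mean of these two bounds, with weight $\vartheta=\min(1,\beta/d)$ on the first. Each level then contributes at most $Ch^{\beta+\vartheta(\beta-s)}$. There are at most $C\log(1/h)$ levels, so the total is at most $Ch^\beta$.

(c) Let $\rho>r_k$. Only a bounded number of wavelets contribute. For $k\le k_*$, Taylor's formula gives $|\sum_jw_{ij}^k\psi(U_{ij})|\le C(r_k/\rho)^NG_{ik}/n$. Thus $Z_k(\rho)\le C(r_k/\rho)^Nr_k^{-s}\sqrt v$ by (A.6). Since $N\ge\beta$, the total is at most
$$C\sqrt v\sum_kr_k^{\beta-s}\log(2/r_k)\le C\sqrt v.$$
At the top level, $Z_k(\rho)\le C(g_k/n)^{1/2}\le C\sqrt v$, and $\sum_\rho\rho^\beta\le C$. This completes the proof. ∎

**Proof of Lemma A.2.** *Step 1: Coordinates.* By A1 and the Frobenius theorem, there are coordinates $(x,z)\in\mathbb R^{d-q}\times\mathbb R^q$ centered at $u_0$ in which the $F_k$ have no $z$-component. We call the sets $\{z=\text{const}\}$ leaves and write $dx$ for Lebesgue measure on them.

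Choose brackets $W_1,\dots,W_{d-q}$ of lengths $\omega_1,\dots,\omega_{d-q}$ that are linearly independent at $u_0$. Then
$$\Phi_u(y)=\exp(y_{d-q}W_{d-q})\circ\cdots\circ\exp(y_1W_1)(u)$$
is a chart of the leaf through $u$, and it depends smoothly on $u$. These are privileged coordinates (Bellaïche, 1996; Jean, 2014, Section 2.1). We use two standard facts about them.

- In this chart, the Taylor series of the $\ell$th component of $F_k$ contains only monomials of weighted degree at least $\omega_\ell-1$. Here $y_{\ell'}$ has degree $\omega_{\ell'}$.
- Keeping only the monomials of degree exactly $\omega_\ell-1$ gives polynomial fields whose brackets span $\mathbb R^{d-q}$. For $u=u_0$ we call these fields $\hat F_k$.

Write $r^\omega y=(r^{\omega_\ell}y_\ell)_\ell$. By the first fact, the fields $rF_k$ in the *rescaled chart* $y\mapsto\Phi_u(r^\omega y)$ are smooth in $(u,r,y)$ up to $r=0$. They converge to $\hat F_k$ as $(u,r)\to(u_0,0)$, locally uniformly with all derivatives.

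The $\ell$th component of $\hat F_k$ depends only on coordinates of smaller weight. So solutions of the limiting system with bounded inputs stay bounded on bounded time intervals, and the flows for constant inputs are polynomial. In particular, for $u$ near $u_0$ and small $r$,
$$\mathcal C(u,r)\subset\Phi_u\big(r^\omega[-C,C]^{d-q}\big). \tag{A.8}$$

Each $S_r$ moves mass from $u$ only within $\mathcal C(u,Cr)$, and the $r_k$ grow geometrically. Hence $\nu_{k\kappa}$ is carried by $\mathcal E(Cr_k)$. Paths with the same input that start within distance $h$ of each other stay within distance $Ch$. Together with (A.8) at $u_0$, this proves (iii) in the chart
$$\Phi(y,z)=(\Phi_{u_0}(y),z).$$

*Step 2: Smoothing at one scale.* Take $M=d-q$. For a bracket-generating family on $\mathbb R^M$, some composition of $M$ flows started at $0$, viewed as a function of the $M$ times, has rank $M$ at some point (Krener, 1974). Hence the polynomial map
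$$(\theta_1,\dots,\theta_M)\mapsto\exp(\theta_M\cdot\hat F)\circ\cdots\circ\exp(\theta_1\cdot\hat F)(0),\qquad\theta_\kappa\in\mathbb R^{p+1},$$
is a submersion on an open dense set.

The map $(\tau,a)\mapsto\iota\tau(1,a)$ is a diffeomorphism of $(0,1)\times\mathcal A$ onto an open set. We can therefore choose points $(\tau_\kappa,a_\kappa)\in(0,1)\times\mathcal A$ such that the submersion property holds at $\theta_\kappa=\iota_\kappa\tau_\kappa(1,a_\kappa)$ for all $(\iota_1,\dots,\iota_M)\in\{1,\dots,N\}^M$. Concentrate the densities of the $\kappa$th step law near $(\tau_\kappa,a_\kappa)$.

Fix the values of $\iota$, $j$ and $b$ in each factor of $S_r$. During one step, the input differs from its initial value $a$ by $O(r)$. In the rescaled chart, the endpoint of the $M$ steps is a function of the starting point $y$ and of the $M$ pairs $(\tau,a)$. As $(u,r)\to(u_0,0)$, this function converges in $C^2$ to the corresponding composition of flows of $\hat F$, uniformly in the fixed values.

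Select $M$ of the variables in the pairs $(\tau,a)$ for which the limiting Jacobian is invertible. Change variables to the endpoint, and integrate out the other variables. If the supports of the step densities are small enough, this shows that the endpoint has a density which is bounded together with its gradient in $y$, for $|y|\le c$. Summing over $\iota$ and averaging over $j$ and $b$, we obtain for smooth $g$
$$|S_rg(u)|+r\max_k|F_kS_rg(u)|\le Cr^{-Q}\int_{\mathcal C(u,Cr)}|g|\,dx. \tag{A.9}$$

*Step 3: Many scales.* The operators $S_r$ are signed, so their norms could multiply. We show that they do not. Let $\pi_k$ be the supremum over $|u-u_0|\le h$ of the total variation of $g\mapsto P_kg(u)$. With $\phi=S_{r_k}g$,
$$P_kg=\phi+\sum_{k'<k}P_{k'-1}(S_{r_{k'}}\phi-\phi).$$
Since $S_r1=1$, the value $|S_{r_{k'}}\phi-\phi|$ at a point $u'$ is at most $Cr_{k'}$ times the largest derivative of $\phi$ along $F_0,\dots,F_p$ on $\mathcal C(u',Cr_{k'})$. Thus (A.9) gives
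$$|P_kg(u)|\le C\Big(1+\sum_{k'<k}\Theta^{k'-k}\pi_{k'-1}\Big)\,r_k^{-Q}\int_{\mathcal C(u,Cr_k)}|g|\,dx, \tag{A.10}$$
where $C$ does not depend on $\Theta\ge2$. By (A.8), it follows that
$$\pi_k\le C_1\Big(1+\frac{\max_{k'<k}\pi_{k'}}{\Theta-1}\Big)$$
for some $C_1\ge1$. Choose $\Theta=2C_1+1$. Since $\pi_0=1$, induction gives $\pi_k\le2C_1$. This proves (i).

For (ii), multiply (A.10) by $|K_h(u)|$, integrate, and apply Fubini's theorem on each leaf. This bounds the density of $\nu_{k+1,1}$ at $u'$ by $Ch^{-d}r_k^{-Q}$ times the leaf measure of
$$\mathcal C(u',Cr_k)\cap\{u:|u-u_0|\le h\}.$$
In the chart $\Phi_{u'}$, this set has diameter at most $Ch$ and lies in a box with sides $Cr_k^{\omega_\ell}$. The density is therefore at most
$$Ch^{-d}\prod_{\omega_\ell<\infty}\frac{\min(h,r_k^{\omega_\ell})}{r_k^{\omega_\ell}}=\frac C{\operatorname{vol}(r_k)}\le\frac{C'}{\operatorname{vol}(r_{k+1})}.$$
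For $\nu_{11}=K_h$ the bound is immediate. Each of the at most $M-1$ remaining factors $T$ increases the bound by a constant factor, because $u\mapsto\Gamma_t(u;a,j,b)$ is a diffeomorphism with Jacobian bounded away from zero. ∎

**Lemma A.3 (Two hypotheses).** *For every $\varepsilon>0$ and every neighborhood of $u_0$ there is $c>0$ with the following property. For all $n\ge3$ and $m\ge1$, there are an admissible Gaussian error distribution and a function $\mu_1$ supported in that neighborhood such that $\|\mu_1\|_\beta\le L$ and $\mu_1(u_0)\ge cR$, while the Kullback–Leibler divergence between the data under $\mu_1$ and under $0$ is at most $\varepsilon$.*

**Proof of Lemma A.3.** Let $h\le r\le r_*$, with $r_*$ small. Take a smooth function $\psi$ supported in $[-1,1]^d$ with $\psi(0)=1$. In the chart $\Phi$, define
$$\psi_r=\psi\big(y_1/e_1(r),\dots,y_d/e_d(r)\big),$$
where the last $q$ coordinates are $z$. Then $\|\psi_r\|_\beta\le Ch^{-\beta}$.

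Rescale the $\ell$th coordinate by $e_\ell(r)$. We claim that the fields $rF_k$ are then bounded on $[-2,2]^d$ with all derivatives, uniformly in $h$ and $r$. Consider the $\ell$th component of $F_k$, for $\ell\le d-q$. Setting to zero the coordinates with $e_{\ell'}(r)=h$ changes it by $O(h)$. What remains is $O(r^{\omega_\ell-1})$, because the coordinates are privileged. Both bounds also hold for derivatives in the rescaled variables. Multiplication by $r/e_\ell(r)$ proves the claim.

The claim has two consequences. First, the $N$th derivative of $\psi_r\circ U_i$ is at most $Cr^{-N}$. Second, a trajectory that meets $\operatorname{supp}\psi_r$ spends time at least $cr$ in the doubled box. By A2(i), the expected time in that box is at most $C\operatorname{vol}(r)$. Hence
$$\mathbb P(U_i\text{ meets }\operatorname{supp}\psi_r)\le C\operatorname{vol}(r)/r. \tag{A.11}$$

Let the $\epsilon_{ij}$ be $N(0,\sigma^2)$. We treat the two terms of $R$ separately and use the construction for the larger one.

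For the first term, take $h=r_*(nm)^{-1/(2\beta+d)}$, $X_i^c=0$ and $\mu_1=c_1h^\beta\psi_h$. By A2(i), the divergence is at most $Cc_1^2nmh^{2\beta+d}\le Cc_1^2$.

For the second term, take $h=r_*((\log n)^\lambda/n)^{1/(2\beta+\delta)}$. Let $r$ range over the numbers $2^{-k}r_*\ge h$, $k\ge0$. Put
$$\gamma_r=\frac{r^{2s+1}}{\operatorname{vol}(r)},\qquad \theta_r=\frac{c_1h^\beta\gamma_r}{\sum_{r'}\gamma_{r'}},\qquad \mu_1=\sum_r\theta_r\psi_r,\qquad X_i^c=c_2\sum_rr^s\xi_{ir}\psi_r,$$
with iid standard normal $\xi_{ir}$. Then $\mu_1(u_0)=c_1h^\beta$ and $\|\mu_1\|_\beta\le Cc_1$.

For a difference filter $v$ of span $\tau$, the variance in (2.1) is at most
$$Cc_2^2\|v\|_1^2\sum_rr^{2s}\min(1,\tau/r)^{2N}\le Cc_2^2\tau^{2s}\|v\|_1^2,$$
since $0<s<N$. For general $v$ it is at most $Cc_2^2\|v\|_1^2$. So A3 holds if $c_2$ is a small fixed constant and $c_1$ is small.

Given the design, the responses of day $i$ are a function of the noise and of the variables $c_2r^s\xi_{ir}$ for those $r$ whose support the trajectory meets. Passing from $0$ to $\mu_1$ shifts each such variable by $\theta_r$. By (A.11), the divergence is at most
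$$Cn\sum_r\frac{\theta_r^2}{r^{2s}}\cdot\frac{\operatorname{vol}(r)}r=\frac{Cc_1^2nh^{2\beta}}{\sum_r\gamma_r}\le\frac{Cc_1^2nh^{2\beta}}{\Psi(h)}\le Cc_1^2.$$
In both constructions it remains to take $c_1$ small. ∎

**Proofs of Theorem 2.1 and Corollary 2.1.** The conditional mean squared error of $\hat\mu(u_0)$ is at most $\bar B(\hat w)^2+V(\hat w)$. By (2.2) and Lemma A.1, this has expectation at most $CR^2$. The lower bound follows from Lemma A.3 and Le Cam's two-point inequality.

Under $H_0$, the conditional mean of $\hat\mu_A(u_0)-\hat\mu_B(u_0)$ is at most $\bar B_A+\bar B_B$, and its conditional variance is at most $V_A+V_B$. The level follows from Cantelli's inequality, or from conditional normality in the Gaussian case.

The estimation errors and the critical value have second moments at most $C(R_A+R_B)^2$. Markov's inequality gives (i). For (ii), compare $(\mu_A,\mu_B)=(0,0)$ with $(\mu_1,0)$ if $R_A\ge R_B$, and with $(0,-\mu_1)$ otherwise. Then apply Lemma A.3 and Pinsker's inequality. ∎

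**Proof of Theorem 2.2.** For the lower bound, take $\eta_i=0$ and apply Lemma A.3 with a neighborhood that excludes $u_1$.

For the upper bound, we need weights as in Lemma A.1 for the contrast, with zero sum on every day. Such weights cancel the $\eta_i$. Their existence defines an equivalence relation on points, because weights can be added and negated. By connectedness, it suffices to treat $u_1$ in a small neighborhood of $u_0$.

We may again assume that $h=R^{1/\beta}$ is small. The hypothesis gives $mh\ge1$ and $m^{-\beta}\log(1/h)\le Ch^\beta$. We can therefore run the construction of Lemma A.1 with $k_*$ equal to the number of $k$ with $r_k\le r_*$. The bounds (A.4) and (A.6) remain valid, and so does the rest of that proof.

Do this at both $u_0$ and $u_1$, and subtract. The weights of the levels $k\le k_*$ already have zero daily sums. The difference $\nu$ of the two top-level measures has total mass zero. It has a bounded density, because $q=0$. It remains to represent $\nu$ by differences within days.

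Fix a small $\bar r$. Consider the chain $x_0=u$, $x_\kappa=\Gamma_{\tau\bar r}(x_{\kappa-1};a,j,b)$, $\kappa=1,\dots,M$, with independent draws from the step laws at $u_0$. By Step 2 of the proof of Lemma A.2, $x_M$ has a density $\pi(u,\cdot)$ with bounded support that is uniformly Lipschitz in $u$ near $u_0$. Hence there are a fixed open neighborhood $\mathcal N'$ of $u_0$ and a probability density $\varphi$ with $\pi(u,\cdot)\ge\varphi/2$ for all $u\in\mathcal N'$.

If $u_1\in\mathcal N'$ and $r_*$ is small, $\nu$ is carried by $\mathcal N'$. Since its mass is zero,
$$\nu(g)=\sum_{\kappa=1}^M\int\nu(u)\,\mathbb E\Big[\frac{\varphi(x_M)}{\pi(u,x_M)}\big(g(x_{\kappa-1})-g(x_\kappa)\big)\Big]\,du.$$
The factor $\nu\varphi/\pi$ is bounded, and each step maps bounded densities to bounded densities. Conditioning on $x_{\kappa-1}$ and on the $\kappa$th draw therefore writes the $\kappa$th summand as
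$$\int\mathbb E_\kappa\Big[\nu_\kappa(u;\tau,a,j,b)\,\big(g(u)-g(\Gamma_{\tau\bar r}(u;a,j,b))\big)\Big]\,du,$$
with a bounded function $\nu_\kappa$ that vanishes for $u\notin\mathcal N$.

Now form weights as in Step 2 of the proof of Lemma A.1. Use $\nu_\kappa$ in place of $\nu_{k\kappa}$, use the filter $\mathcal I_{t_j}-\mathcal I_{t_j+\tau\bar r}$, and average over $\tau$. These weights have zero daily sums and are bounded by $C/(nm)$. They vanish where the speed is below $c_0$, and their interpolation bias is at most $Cm^{-\beta}$. Steps 3 and 4 apply to them as to a top level with $r_{k_*+1}\asymp1$. ∎

**Proof of Proposition 3.1.** Let $X_i^c$ be constant in $u$, with iid $N(0,\sigma^2)$ values. Compare $\mu\equiv0$ with $\mu\equiv\theta$. The speed is bounded, so a trajectory that enters the ball of radius $h$ around $u_0$ spends time at least $ch$ in the ball of radius $2h$. By A2(i), it enters with probability at most $Ch^{d-1}$. The divergence between the two laws of the retained data is thus at most $Cn\theta^2h^{d-1}$. Take $\theta^2=c\min\{1,(nh^{d-1})^{-1}\}$ and apply Le Cam's inequality. ∎
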